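# Compressed Sensing over Nonconvex $\ell^p$ Balls: The Constant

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x\in\mathbf R^m$ have transform coefficients in an $\ell^p$ ball of radius $R$, where $0<p<1$. Donoho showed that $n$ nonadaptive measurements determine every such $x$ to within $C_pR\,(n/\log m)^{1/2-1/p}$, with $C_p$ unspecified. The optimal order in $n$ and $m$ has since been settled. We study the constant.

Put $N=n/(2\log(m/n))$. We prove that, as $m/n$ and $N$ tend to infinity, the section of the unit $\ell^p$ ball by the nullspace of a random $n\times m$ matrix has radius $(\kappa_p+o(1))N^{1/2-1/p}$, where
$$\kappa_p=\sqrt{\frac{p}{2(1-p)}}\ \Big(\frac1\pi\sin\frac{\pi p}{2-p}\Big)^{1/p-1/2}.$$
For example, $\kappa_{2/3}=1/\pi$. When $m$ is a power of $n$, no incoherent tight frame, random or deterministic, has a smaller constant. We deduce an explicit upper bound on the minimax recovery error and give a lower bound valid for all linear information. As $p\to0$, the numbers of measurements specified by these two bounds differ by a factor tending to $2$.

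**Key Words and Phrases.** Optimal Recovery. Gel'fand $n$-widths. Random Sections. Greedy Algorithms. Carlson's Inequality. Incoherent Tight Frames.

# 1 Introduction

A compressible object can be recovered from far fewer measurements than it has coordinates. The theory of $n$-widths says how many are needed, up to a constant factor. For highly compressible objects that factor matters, because it depends very strongly on the degree of compressibility. In this paper we compute the constant in the width for random measurements, and show that a large class of other measurement systems cannot improve on it.

## 1.1 Optimal Recovery Background

We use the framework of Donoho [5]. Let $\Psi$ be an orthogonal $m\times m$ matrix, and let $X_{p,m}(R)=\{x:\|\Psi^Tx\|_p\le R\}$. The minimax error is
$$E_n(X)=\inf_{A_n,I_n}\ \sup_{x\in X}\|x-A_n(I_n(x))\|_2,$$
where $I_n:\mathbf R^m\to\mathbf R^n$ is linear and $A_n$ is arbitrary. Theorem 1 of [5] states that if $m\sim An^\gamma$ with $\gamma>1$, and $0<p\le1$, then
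$$E_n(X_{p,m}(R))\le C_p(A,\gamma)\cdot R\cdot(n/\log m)^{1/2-1/p}.\tag{1.1}$$

## 1.2 The Constant

Throughout, $p\in(0,1)$ is fixed, logarithms are natural, and
$$L=\log(m/n),\qquad N=\frac n{2L},\qquad \tau=\frac p{2-p}.$$
Limits are taken along any sequence of problem sizes with
$$L\to\infty,\qquad N\to\infty.\tag{1.2}$$
This includes $m\sim An^\gamma$. Define
$$\kappa_p=\sqrt{\frac\tau{1-\tau}}\Big(\frac{\sin\pi\tau}\pi\Big)^{1/(2\tau)},\qquad \lambda_p=\Big(\frac p2\Big)^{1/p+1/2}\Big(1-\frac p2\Big)^{1/p-1/2}.$$
Note that $1/(2\tau)=1/p-1/2$.

**Theorem 1** *Under (1.2),*
$$\lambda_p-o(1)\ \le\ \frac{E_n(X_{p,m}(R))}{R\,N^{1/2-1/p}}\ \le\ 2^{1/p-1/2}\kappa_p+o(1).$$

Thus (1.1) holds for large $n$ with any $C_p>\kappa_p\,(4-4/\gamma)^{1/p-1/2}$. We have $\kappa_p\to1$ as $p\to1$, while $\kappa_p\sim\sqrt e\,(p/2)^{1/p}$ as $p\to0$.

For a prescribed error, the values of $N$ given by the two bounds have ratio $(2^{1/p-1/2}\kappa_p/\lambda_p)^{2\tau}$. This tends to $2$ as $p\to0$.

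## 1.3 Geometry and Widths

By rotation and scaling we may take $\Psi=I$ and $R=1$. Information is then an $n\times m$ matrix $\Phi$, with columns $\phi_i$. Its *width* and *diameter* are
$$w(\Phi)=\sup\{\|x\|_2:\ \Phi x=0,\ \|x\|_p\le1\},$$
$$\operatorname{diam}(\Phi)=\sup\{\|x-x'\|_2:\ \Phi x=\Phi x',\ \|x\|_p,\|x'\|_p\le1\}.$$
The Gel'fand $n$-width $d^n$ of the $\ell^p$ ball is the infimum of $w(\Phi)$.

For $p=1$ its order is due to Kashin [16] and to Garnaev and Gluskin [11]. For $p<1$, Foucart, Pajor, Rauhut and Ullrich [10] completed the proof that $d^n$ and $E_n$ have order $N^{1/2-1/p}$, so only the constant can be improved. In our normalization their lower constant is about $2^{1/2-2/p}(0.102\,p)^{1/p-1/2}$, which is smaller than $\lambda_p$.

On the upper side, Gordon's escape theorem [12] gives $\|x\|_2\le(1+o(1))N^{-1/2}\|x\|_1$ on a random nullspace. Since $\|x\|_1\le\|x\|_p^\tau\|x\|_2^{1-\tau}$, this yields
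$$w(\Phi)\le(1+o(1))N^{1/2-1/p}.\tag{1.3}$$
Donoho, Johnstone, Maleki and Montanari [6] found the same constant $1$ for $\ell^1$ reconstruction of an object fixed in advance, under extreme undersampling. Chartrand and Staneva [2] showed that, in sparse recovery by $\ell^p$ minimization, the logarithmic term in the measurement count carries a factor $p$. This anticipates the behavior $(Cp)^{1/p}$ without determining the constant. Recent work on random sections [13, 14] also gives estimates up to constant factors.

## 1.4 Results

Call $\Phi$ *uniform spherical* if its columns are independent and uniform on $\mathbf S^{n-1}$. This is the ensemble used in [5].

**Theorem 2** *Assume (1.2), and let $\Phi$ be uniform spherical or standard Gaussian. Then, in probability,*
$$N^{1/p-1/2}\,w(\Phi)\to\kappa_p,\qquad N^{1/p-1/2}\operatorname{diam}(\Phi)\to2^{1/p}\kappa_p.$$
*In particular, $d^n\le(\kappa_p+o(1))N^{1/2-1/p}$.*

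The lower estimates do not depend on randomness. Fix $\chi>0$. Call $\Phi$ an *incoherent tight frame* if its columns are unit vectors and
$$\mu\equiv\max_{i\ne j}|\langle\phi_i,\phi_j\rangle|\le n^{-1/3-\chi},\qquad\Big\|\frac nm\Phi\Phi^T-I\Big\|\le n^{-\chi}.\tag{1.4}$$

**Theorem 3** *Let $m\sim An^\gamma$ with $\gamma>1$. Every sequence of incoherent tight frames obeys*
$$\liminf N^{1/p-1/2}\,w(\Phi)\ge\kappa_p,\qquad\liminf N^{1/p-1/2}\operatorname{diam}(\Phi)\ge2^{1/p}\kappa_p.$$

For $\chi<\min(1/6,(\gamma-1)/2)$ and large $n$, this class contains the equiangular tight frames and the unions of mutually unbiased bases. By standard concentration bounds [19], it contains with high probability the uniform spherical matrices, normalized random sign matrices, and normalized random row selections from a Hadamard matrix. Hence *the least width in the class is $(\kappa_p+o(1))N^{1/2-1/p}$.*

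## 1.5 Potential Applications

To reach a prescribed width, the bound (1.3) asks for a value of $N$ that is too large by the factor $\kappa_p^{-2\tau}$.

| $p$ | $4/5$ | $2/3$ | $1/2$ | $2/5$ | $p\to0$ |
|---|---|---|---|---|---|
| $\kappa_p$ | $0.538$ | $1/\pi$ | $0.102$ | $0.029$ | $\sim\sqrt e\,(p/2)^{1/p}$ |
| $\kappa_p^{-2\tau}$ | $2.29$ | $\pi$ | $4.57$ | $5.85$ | $\sim2/p$ |

At $p=2/3$, Theorem 1 gives $E_n\le(4/\pi+o(1))\,R\log(m/n)/n$.

## 1.6 Contents

Section 2 introduces three conditions on $\Phi$ and derives the upper bound on the width. Section 3 passes to algorithms. Section 4 constructs extremal null vectors and proves Theorem 2. Section 5 proves Theorem 3, and Section 6 proves the lower bound in Theorem 1. Section 7 verifies the three conditions for random matrices. Section 8 records open questions and the origins of the methods.

# 2 Information

## 2.1 Conditions S1–S3

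Let $\Phi$ have unit columns. Given $z\in\mathbf R^m$, list its nonzero entries $z_{i_1},\dots,z_{i_K}$ by decreasing magnitude, breaking ties by index. Put
$$a_k=|z_{i_k}|,\qquad\psi_k=\operatorname{sgn}(z_{i_k})\phi_{i_k},\qquad r_k=\sum_{j\le k}a_j\psi_j.$$
So $(r_k)$ is a walk from $0$ to $\Phi z$. Let $d_k$ be the Euclidean distance from $\psi_k$ to the set of unit vectors orthogonal to $r_{k-1}$. The *deflection* of $z$ is $D(z)=\sum_kd_k^2$. A walk with no deflection obeys Pythagoras' theorem and cannot return to the origin.

Fix $\epsilon\in(0,1/2)$. Write $\Phi_J$ for the submatrix with columns in $J$, and $\|z\|_0$ for the number of nonzero entries of $z$.

**S1** $\|\Phi_J\|\le3$ whenever $|J|\le\lceil N\rceil$.

**S2** $D(z)\le(1+\epsilon)k/N$ whenever $k\ge\epsilon N$ is an integer, $z\in(\epsilon/\sqrt N)\mathbf Z^m$, $\|z\|_2\le1$ and $\|z\|_0\le k$.

**S3** For every $y\in\mathbf R^n$, at least $n$ columns satisfy $|\langle y,\phi_i\rangle|\ge(1-\epsilon)\|y\|_2/\sqrt N$.

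**Theorem 4** *Assume (1.2) and fix $\epsilon$. A uniform spherical matrix satisfies S1–S3 with probability tending to $1$.*

The proof is in Section 7.

## 2.2 The Width under S1 and S2

**Theorem 5** *For each $\delta>0$ there is $\epsilon>0$ such that, for large $n$, conditions S1 and S2 imply*
$$w(\Phi)\le(\kappa_p+\delta)N^{1/2-1/p}.$$

We need two lemmas.

**Lemma 2.1** *Let $b_k\ge0$ and $B_k=(\sum_{j\le k}b_j^2)^{1/2}$. Then*
$$\sum_ka_kb_k\le B_K\|\Phi z\|_2+\sum_ka_kd_kB_k.$$

**Proof.** Comparing $\psi_k$ with a nearest unit vector orthogonal to $r_{k-1}$ gives
$$\|r_k\|_2\ge(\|r_{k-1}\|_2^2+a_k^2)^{1/2}-a_kd_k.$$
Multiply by $B_k=(B_{k-1}^2+b_k^2)^{1/2}$ and use Cauchy–Schwarz:
$$B_k\|r_k\|_2\ge B_{k-1}\|r_{k-1}\|_2+a_kb_k-a_kd_kB_k.$$
Sum over $k$. QED

Put $\beta=1/(1-\tau)$. For increasing $g\in C^1[0,1]$ with $g(0)=0$, let
$$Q(g)=\int_0^1\sqrt{g'}\ \Big/\ \Big(\int_0^1g^\beta\Big)^{(1-\tau)/2}.$$

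**Lemma 2.2** $\sup_gQ(g)\ge\kappa_p^{-\tau}$.

**Proof.** Let $I_j=\int_0^M(1+v^\beta)^{-j}dv$. Take $g$ to be the inverse of the map $u\mapsto I_2^{-1}\int_0^u(1+v^\beta)^{-2}dv$ on $[0,M]$. Changing variables,
$$\int_0^1\sqrt{g'}=I_1/\sqrt{I_2},\qquad\int_0^1g^\beta=(I_1-I_2)/I_2.$$
As $M\to\infty$, Euler's beta integral gives $I_1\to(1-\tau)\pi/\sin\pi\tau$ and $I_2/I_1\to\tau$. Hence
$$Q(g)\to\Big(\frac\pi{\sin\pi\tau}\Big)^{1/2}\Big(\frac{1-\tau}\tau\Big)^{\tau/2}=\kappa_p^{-\tau}.\qquad\text{QED}$$

**Proof of Theorem 5.** Put $\Lambda=1/(\kappa_p+\delta)$ and fix $g$ with $Q(g)>\Lambda^\tau$. Suppose that
$$\Phi x=0,\qquad\|x\|_2=1,\qquad\|x\|_p\le\Lambda N^{1/p-1/2}.$$
We derive a contradiction when $\epsilon$ is small and $n$ is large.

Round each entry of $x$ toward zero to a multiple of $\epsilon/\sqrt N$. Call the result $z$, and let $v=x-z$. For $q=1,2$,
$$\|v\|_q^q\le(\epsilon/\sqrt N)^{q-p}\|x\|_p^p\le\Lambda^p\epsilon^{q-p}N^{1-q/2}.$$
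So $\|v\|_2+\|v\|_1/\sqrt N\le\eta$, where $\eta=\eta(\epsilon)\to0$ as $\epsilon\to0$.

Split $v$ into blocks of $\lceil N\rceil$ entries in decreasing order of magnitude. The $\ell^2$ norm of each block after the first is at most $N^{-1/2}$ times the $\ell^1$ norm of the preceding block. Therefore S1 gives
$$\|\Phi z\|_2=\|\Phi v\|_2\le3\eta.$$
Also $1-\eta\le\|z\|_2\le1$ and $\|z\|_p\le\|x\|_p$.

Let $s_k=\sum_{j\le k}a_j^2$. Apply Lemma 2.1 with $b_k^2=g(s_k)-g(s_{k-1})$, so that $B_k^2=g(s_k)$. By Cauchy–Schwarz, $a_kb_k\ge\int_{s_{k-1}}^{s_k}\sqrt{g'}$. Thus
$$\int_0^{(1-\eta)^2}\sqrt{g'}\le3\eta\sqrt{g(1)}+\sum_ka_kd_kB_k.\tag{2.1}$$

Put $k_0=\lceil\epsilon N\rceil$, and set $a_k=d_k=0$ for $k>K$. Applying S2 to the first $k$ listed entries of $z$ gives
$$\sum_{j\le k}d_j^2\le(1+\epsilon)k/N,\qquad k\ge k_0.\tag{2.2}$$
By Cauchy–Schwarz, the terms $k\le k_0$ contribute at most $\sqrt{2\epsilon g(1)}$ to (2.1) for large $n$.

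The weights $\min(a_k,a_{k_0})^p$ are nonincreasing, and constant up to $k_0$. Summation by parts against (2.2) therefore gives
$$\sum_{k>k_0}a_k^pd_k^2\le\frac{1+\epsilon}N\|z\|_p^p.$$
Since $p(1+\tau)/2=\tau$, we may factor
$$a_kd_kB_k=\big(a_k^2g(s_k)^\beta\big)^{(1-\tau)/2}\,(a_k^pd_k^2)^{1/2}\,(a_k^p)^{\tau/2}.$$
For $k>k_0$ we have $a_k^2\le1/k_0\to0$. Hence $\sum_{k>k_0}a_k^2g(s_k)^\beta\le\int_0^1g^\beta+o(1)$, uniformly in $z$. Hölder's inequality and $\|z\|_p^\tau\le\Lambda^\tau\sqrt N$ now give
$$\sum_{k>k_0}a_kd_kB_k\le\sqrt{1+\epsilon}\ \Lambda^\tau\Big(\int_0^1g^\beta+o(1)\Big)^{(1-\tau)/2}.$$
For small $\epsilon$ and large $n$, (2.1) then contradicts $Q(g)>\Lambda^\tau$. QED

# 3 Algorithms

Given data $y$, the possible objects form the set $\{x:\Phi x=y,\ \|x\|_p\le1\}$. The *central algorithm* returns the center of the smallest Euclidean ball containing this set. Its worst-case error $E(\Phi)$ is the least possible with information $\Phi$.

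Jung's theorem [15] says that a Euclidean set of diameter $d$ lies in a ball of radius $d/\sqrt2$. Together with the inequality $\|x-x'\|_p^p\le\|x\|_p^p+\|x'\|_p^p$, it gives
$$\tfrac12\operatorname{diam}(\Phi)\le E(\Phi)\le\tfrac1{\sqrt2}\operatorname{diam}(\Phi),\qquad\operatorname{diam}(\Phi)\le2^{1/p}w(\Phi).\tag{3.1}$$
The upper bound in Theorem 1 follows from (3.1) and Theorems 4 and 5. Minimizing $\|x\|_p$ subject to $\Phi x=y$ has error at most $\operatorname{diam}(\Phi)$, so it obeys the same bound multiplied by $\sqrt2$.

Theorem 3 of [5] states a comparison of $E_n$ with $d^n$ that is smaller by a factor $\sqrt2$. Its proof takes the radius of each set above to be half its diameter. These sets need not be centrally symmetric, so we rely only on (3.1).

# 4 Extremal Null Vectors

## 4.1 The Profile

Define functions $f(t)$ and $\sigma(t)$ on $(0,\infty)$ through a parameter $u>0$:
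$$t=\frac1{1-\tau}\Big(\log(1+u)-\frac u{1+u}\Big),\qquad f=u^{-(1+\tau)/2},\qquad\sigma=\frac{u^{(1-\tau)/2}}{(1-\tau)(1+u)}.$$
Here $f$ will give the sorted amplitudes of a null vector, and $\sigma$ will bound the distance of its walk from the origin.

**Lemma 4.1** *We have $(\sigma^2)'=f^2-2f\sigma$ and $\|f\|_{L^2}/\|f\|_{L^p}=\kappa_p$.*

**Proof.** We have $dt/du=u/((1-\tau)(1+u)^2)$. Both $d\sigma^2/du$ and $(f^2-2f\sigma)\,dt/du$ equal
$$\frac{u^{-\tau}}{(1-\tau)(1+u)^2}-\frac{2u^{1-\tau}}{(1-\tau)^2(1+u)^3}.$$
Since $f^p=u^{-\tau}$, beta integrals give
$$\int f^2dt=\frac\tau{1-\tau}\cdot\frac\pi{\sin\pi\tau},\qquad\int f^pdt=\frac\pi{\sin\pi\tau}.\qquad\text{QED}$$

Fix $\epsilon\in(0,1/2)$ and discretize as follows:
$$T=\sqrt{\min(L,\log N)},\qquad N'=\frac N{(1-\epsilon)^2},\qquad K=\lfloor N'(T-\epsilon)\rfloor.$$
Let $f_k$ and $\sigma_k$ be the values of $f$ and $\sigma$ at $\epsilon+(k-1)/N'$, and put $a_k=f_k/\sqrt{N'}$. Then $K=N^{1+o(1)}$, $K=o(n)$, and $a_k=O(N^{-1/2})$.

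On $[\epsilon,T]$ we have $\log u=(1-\tau)t+O(1)$. So $f$, $\sigma$, $1/\sigma$ and $|(\sigma^2)''|$ are at most $e^{O(T)}=N^{o(1)}$ there. By Taylor's formula and the definition of $\sigma$,
$$\sigma_{k+1}^2=\sigma_k^2+\frac{f_k^2-2f_k\sigma_k}{N'}+O(N^{-2+o(1)}),\qquad\sigma_{K+1}=O(e^{-cT})\tag{4.1}$$
for some $c>0$. Finally put
$$\kappa_p(\epsilon)=(1-\epsilon)^{2/p-1}\|f\|_{L^2(\epsilon,\infty)}/\|f\|_{L^p(\epsilon,\infty)}.$$
This tends to $\kappa_p$ as $\epsilon\to0$.

## 4.2 Completing an Approximate Null Vector

A *signed column* is a vector $\pm\phi_i$.

**Lemma 4.2** *Let $\Phi$ have unit columns. Suppose that, for some $H\ge N$, every $y$ satisfies $\max_i|\langle y,\phi_i\rangle|\ge\|y\|_2/(2\sqrt H)$. Suppose there are signed columns $\psi_1,\dots,\psi_K$ and numbers $\nu_k\in[0,3/2]$ such that*

1. $\|\sum_ka_k\nu_k\psi_k\|_2=o\big((N/H)^{1/p-1/2}\big)$;
2. $\sum_k|\nu_k-1|=o(N)$;
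3. *only $o(N)$ steps use a column index that was used earlier.*

*Then $\operatorname{diam}(\Phi)\ge(2^{1/p}\kappa_p(\epsilon)-o(1))N^{1/2-1/p}$.*

**Proof.** Write $y=\sum_ka_k\nu_k\psi_k=\Phi x$, where $x=x^{\rm odd}+x^{\rm even}$ collects the coefficients from odd and even steps.

Start from $y_0=y$. Obtain $y_{j+1}$ by subtracting from $y_j$ its best-correlated signed column, multiplied by $\|y_j\|_2/(2\sqrt H)$. Then $\|y_{j+1}\|_2^2\le(1-\frac1{4H})\|y_j\|_2^2$. Summing a geometric series, we obtain $z$ with $\Phi z=y$ and
$$\|z\|_q^q\le(8/q)H^{1-q/2}\|y\|_2^q,\qquad q\in\{p,1\}.$$
By hypothesis 1, $\|z\|_p^p=o(N^{1-p/2})$ and $\|z\|_1=o(\sqrt N)$.

The vectors $x^{\rm odd}-z$ and $-x^{\rm even}$ have the same image under $\Phi$. By hypothesis 2 and the monotonicity of $f$, each satisfies
$$\|\cdot\|_p^p\le(N')^{1-p/2}\Big(\frac12\int_\epsilon^\infty f^p+o(1)\Big).$$

Let $x^\circ$ be the restriction of $x$ to indices used exactly once. Then $\|x^\circ\|_\infty=O(N^{-1/2})$, and $\|x^\circ\|_2^2\to\int_\epsilon^\infty f^2$ by hypotheses 2 and 3. So the distance between our two vectors is
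$$\|x-z\|_2\ge\langle x-z,x^\circ\rangle/\|x^\circ\|_2\ge\|x^\circ\|_2-o(1).$$
Rescale both vectors into the unit $\ell^p$ ball. QED

## 4.3 Proof of Theorem 2

Assume S3, and put $r_0=0$. Since $K<n$, at each step $k\le K$ there is an unused column and a choice of sign with
$$\langle r_{k-1},\psi_k\rangle\le-\|r_{k-1}\|_2/\sqrt{N'}.$$
Set $r_k=r_{k-1}+a_k\psi_k$ and $\Delta_k=\|r_k\|_2^2-\sigma_{k+1}^2$. By (4.1),
$$\Delta_k\le\Delta_{k-1}+\frac{2f_k}{N'}\big(\sigma_k-\|r_{k-1}\|_2\big)+N^{-2+o(1)}.$$
If $\Delta_{k-1}\ge0$, the middle term is nonpositive. If $\Delta_{k-1}<0$, then $\Delta_k\le N^{-1+o(1)}$. Since $\Delta_0<0$, we conclude that $\Delta_K\le N^{-1+o(1)}$, and hence $\|r_K\|_2\to0$.

Lemma 4.2 now applies with $H=N$ and $\nu_k=1$. Using Theorem 4 and letting $\epsilon\to0$ gives the lower bound on $\operatorname{diam}(\Phi)$. Theorems 4 and 5 give the upper bound on $w(\Phi)$. The last inequality of (3.1) supplies the other two bounds.

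A Gaussian matrix is a uniform spherical matrix times a diagonal matrix. Because $\log m=o(n)$, the diagonal entries are uniformly $(1+o(1))\sqrt n$ in probability. This changes $w$ and $\operatorname{diam}$ by factors $1+o(1)$. QED

# 5 Incoherent Tight Frames

We now prove Theorem 3. Condition S3 can fail here; for a sign matrix, take $y$ to be a coordinate vector. We therefore draw the columns at random, and after each draw we tilt the laws of later draws so as to cancel its effect.

Keep the notation of Section 4.1. Now $L\asymp\log n$ and $T\asymp\sqrt{\log n}$. A quantity is *negligible* if it is $O(n^{-c})$ for some $c>0$, uniformly in the step indices. Constants may depend on $p,\epsilon,\chi,A,\gamma$.

## 5.1 A Linear Model

Let $(e_l)$ be the standard basis of $\mathbf R^K$. Set $\rho_0=0$ and
$$c_l=\frac{\rho_{l-1}}{\sigma_l\sqrt{N'}},\qquad\rho_l=\rho_{l-1}+a_l(e_l-c_l)=\Big(1-\frac{f_l}{\sigma_lN'}\Big)\rho_{l-1}+a_le_l.$$
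Then
$$\|\rho_l\|_2^2=\Big(1-\frac{f_l}{\sigma_lN'}\Big)^2\|\rho_{l-1}\|_2^2+\frac{f_l^2}{N'}.$$
By (4.1), $\sigma_{l+1}^2$ obeys the same recursion up to an error $N^{-2+o(1)}$. Hence $\|\rho_l\|_2^2\le\sigma_{l+1}^2+N^{-1+o(1)}$.

Write $c_{kl}$ for the $k$-th entry of $c_l$, which vanishes for $k\ge l$. Since $0\le\rho_l(k)\le a_k$, we obtain
$$0\le c_{kl}\le n^{-1+o(1)},\qquad\frac n2\sum_kc_{kl}^2\le\big((1-\epsilon)^2+o(1)\big)L,\qquad\|\rho_K\|_2=O(e^{-cT}).\tag{5.1}$$

## 5.2 A Sampling Algorithm

Index the signed columns by $j\in\{\pm1,\dots,\pm m\}$, with $\phi_{-j}=-\phi_j$. For nonnegative weights $\omega=(\omega_j)$ put
$$M(\omega)=\sum_j\omega_j\phi_j,\qquad S(\omega)=n\sum_j\omega_j\phi_j\phi_j^T.$$
Let $\operatorname{Tr}$ denote the trace *divided by $n$*, and let $\|B\|_{(q)}=(\operatorname{Tr}|B|^q)^{1/q}$. The total mass of $\omega$ is $\operatorname{Tr}S(\omega)$. Since $|x-1|^3\le x^3-3x+2$ for $x\ge0$, every positive semidefinite $S$ satisfies
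$$\|S-I\|_{(3)}^3\le\operatorname{Tr}S^3-3\operatorname{Tr}S+2.\tag{5.2}$$

Put $h=e^{(1-\epsilon/2)L}/(2m)$, so that $nh$ is negligible. Start with $K$ weight vectors $\omega^1,\dots,\omega^K$, each constant and equal to $1/(2m)$. For $k=1,\dots,K$, do the following.

- **Draw.** Put $\nu_k=\operatorname{Tr}S(\omega^k)$ and $\Gamma_k=\nu_kS(\omega^k)$. Draw $j_k$ with law $\omega^k/\nu_k$. Let $\mathbb E_k$ denote expectation over this draw, given the past.

- **Center.** Let $\xi_k=\nu_k\phi_{j_k}-M(\omega^k)$. Let $Y_j$ be $\nu_k\langle\phi_j,\phi_{j_k}\rangle1_{\{j\ne\pm j_k\}}$ minus its $\mathbb E_k$-mean.

- **Tilt.** For each $l>k$, call $j$ *active* if
$$\operatorname{Tr}S(\omega^l)^3\le2,\qquad\phi_j^T\Gamma_k\phi_j\le1+\epsilon,\qquad\omega_j^l\le h.\tag{5.3}$$
Multiply every active weight $\omega^l_j$ by $1-nc_{kl}Y_j$.

Activity is determined before the draw, so each weight is a martingale. We write $\tilde\omega^l$ for the restriction of $\omega^l$ to the active indices, just before the step under consideration.

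For large $n$, the following hold at all times:
$$0<\omega_j^l\le2h,\qquad\operatorname{Tr}S(\omega^l)^3\le3.\tag{5.4}$$
Indeed, they hold initially by (1.4). If they hold before step $k$, then $\nu_k\le3^{1/3}<3/2$ and $|Y_j|\le3\mu$. By (5.1) all multipliers are uniformly $1+o(1)$, and (5.3) then preserves (5.4).

We will also use
$$\mathbb E_k\xi_k\xi_k^T\preceq\Gamma_k/n,\qquad\mathbb E_kY_j^2\le\phi_j^T\Gamma_k\phi_j/n,\qquad Y_j=\langle\phi_j,\xi_k\rangle-Z_j.\tag{5.5}$$
Here $Z_j$ is $\nu_k(1_{\{j=j_k\}}-1_{\{j=-j_k\}})$ minus its $\mathbb E_k$-mean.

## 5.3 The Weights Stay Isotropic

**Lemma 5.1** *At all times, $\mathbb E\operatorname{Tr}S(\omega^l)^3\le1+O(n^{-c})$.*

**Proof.** Fix $k<l$. Write $S=S(\omega^l)$, $\tilde\omega=\tilde\omega^l$ and $\Gamma=\Gamma_k$. Step $k$ adds to $S$ the centered matrix
$$V=-n^2c_{kl}\sum_j\tilde\omega_jY_j\phi_j\phi_j^T.$$
We have $V\preceq S$, so $\operatorname{Tr}V^3\le\operatorname{Tr}SV^2$. Expanding the cube,
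$$\mathbb E_k\operatorname{Tr}(S+V)^3-\operatorname{Tr}S^3\le4\,\mathbb E_k\operatorname{Tr}SV^2=4n^3c_{kl}^2\,\mathbb E_k\mathcal Q(Y),$$
where $\mathcal Q$ is the positive semidefinite form
$$\mathcal Q(Y)=\sum_{i,j}\tilde\omega_i\tilde\omega_jY_iY_j\langle\phi_i,\phi_j\rangle\,\phi_i^TS\phi_j.$$
By (5.5),
$$\mathbb E_k\mathcal Q(Y)\le\frac2n\sum_{i,j}\tilde\omega_i\tilde\omega_j\langle\phi_i,\phi_j\rangle(\phi_i^TS\phi_j)(\phi_i^T\Gamma\phi_j)+2\,\mathbb E_k\mathcal Q(Z).$$

By (5.4), $S$ and $\Gamma$ are bounded in $\|\cdot\|_{(3)}$. Their operator norms, and hence $\operatorname{Tr}S^4$ and $\operatorname{Tr}\Gamma^4$, are $O(n^{1/3})$. We estimate the double sum by Cauchy–Schwarz and Hölder's inequality for traces.

- The terms with $j\ne\pm i$ total at most $\frac\mu n\big(\operatorname{Tr}S^4\cdot\operatorname{Tr}S\Gamma S\Gamma\big)^{1/2}=O(\mu n^{-2/3})$.
- The terms with $j=-i$ are nonpositive.
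- The terms with $j=i$ total at most $h\big(\operatorname{Tr}S^3\cdot\operatorname{Tr}S\Gamma^2\big)^{1/2}=O(h)$.

Centering can only decrease the mean of a positive semidefinite form, so
$$\mathbb E_k\mathcal Q(Z)\le\nu_k^2\,\mathbb E_k\big[(\tilde\omega_{j_k}-\tilde\omega_{-j_k})^2\phi_{j_k}^TS\phi_{j_k}\big]\le h^2\operatorname{Tr}S\Gamma=O(h^2).$$
The expected increase at step $k$ is therefore at most $O\big(nc_{kl}^2(\mu n^{1/3}+nh)\big)$. By (5.1) these bounds sum to $O(L(\mu n^{1/3}+nh))$, which is negligible. The initial value is at most $(1+n^{-\chi})^3$. QED

**Lemma 5.2** *The quantities $\mathbb E|\nu_k-1|$ and, at each step $k<l$, $\mathbb E\|S(\tilde\omega^l)-I\|_{(3)}^3$ are negligible.*

**Proof.** The expected mass of $\omega^l$ is always $1$. By (5.2) and Lemma 5.1, $\mathbb E\|S(\omega^l)-I\|_{(3)}^3$ is negligible at all times. Hence so are $\mathbb E|\nu_k-1|$ and $\mathbb E\|\Gamma_k-I\|_{(3)}$.

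We show that each condition in (5.3) excludes negligible expected mass.

First, $\operatorname{Tr}S(\omega^l)^3>2$ forces $\|S(\omega^l)-I\|_{(3)}>2^{1/3}-1$. This has negligible probability, and the total mass is bounded.

Second, the mass on which $\phi_j^T\Gamma_k\phi_j>1+\epsilon$ is at most
$$\epsilon^{-1}\operatorname{Tr}\big(S(\omega^l)\,|\Gamma_k-I|\big)=O(\|\Gamma_k-I\|_{(3)}).$$

Third, let $U=2m\,\omega_j^l$ and $s=\epsilon/4$. Step $k$ multiplies $U$ by $1+u$, where $u=o(1)$ uniformly, $\mathbb E_ku=0$, and $\mathbb E_ku^2\le(1+\epsilon)nc_{kl}^2$ by (5.3) and (5.5). Taylor's formula and (5.1) give
$$\mathbb EU^{1+s}\le\exp\big\{s\big((1+s)(1+\epsilon)(1-\epsilon)^2+o(1)\big)L\big\}\le e^{s(1-3\epsilon/4+o(1))L}.$$
Thus $\mathbb E\,U1_{\{U>2mh\}}\le e^{-s(\epsilon/4-o(1))L}$, which is negligible. Averaging over $j$ bounds the expected mass above $h$.

So $\mathbb E\operatorname{Tr}S(\tilde\omega^l)\ge1-O(n^{-c})$. Also $\operatorname{Tr}S(\tilde\omega^l)^3\le\operatorname{Tr}S(\omega^l)^3$. Apply (5.2) and Lemma 5.1 again. QED

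## 5.4 Proof of Theorem 3

Using the final value of $\omega^l$, put
$$\zeta_l=M(\omega^l)+\sum_{k<l}c_{kl}\xi_k.$$
Initially $M(\omega^l)=0$. By (5.5), $\zeta_l$ is the sum over $k<l$ of the martingale differences
$$c_{kl}\Big[(I-S(\tilde\omega^l))\xi_k+n\sum_j\tilde\omega_j^lZ_j\phi_j\Big].$$
The first term in brackets has conditional mean square at most $\|S(\tilde\omega^l)-I\|_{(3)}^2\|\Gamma_k\|_{(3)}$. The second has conditional mean square at most $9(nh)^2$. By Lemma 5.2 and (5.1), $N\,\mathbb E\|\zeta_l\|_2^2$ is negligible.

Since $\rho_K=\sum_la_l(e_l-c_l)$,
$$\sum_la_l\nu_l\phi_{j_l}=\sum_la_l\big(\xi_l+M(\omega^l)\big)=\sum_k\rho_K(k)\xi_k+\sum_la_l\zeta_l.$$
The first sum on the right has mean square at most $\frac94\|\rho_K\|_2^2$. The second has negligible expected norm, because $\sum_la_l=O(T\sqrt N)$. So the left side has expected norm $O(e^{-cT})$, which is smaller than every fixed negative power of $L$.

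Next, $\mathbb E\sum_k|\nu_k-1|=o(N)$ by Lemma 5.2. When $\nu_l\ge1/2$, step $l$ repeats a column index with conditional probability at most $8Kh\le8nh$. The event $\nu_l<1/2$ has negligible probability. So the expected number of repeats is $o(N)$.

By Markov's inequality, some outcome satisfies hypotheses 1–3 of Lemma 4.2 with $H=n=2LN$. The remaining hypothesis holds because (1.4) gives $m^{-1}\sum_i\langle y,\phi_i\rangle^2\ge\|y\|_2^2/(4n)$. Apply Lemma 4.2, let $\epsilon\to0$, and use (3.1). QED

# 6 Arbitrary Information

We prove the lower bound in Theorem 1. Let $\Phi$ be any $n\times m$ matrix. Fix $q,\alpha\in(0,1)$ and put
$$k=\Big\lceil\frac{n\log(1/q)}{\alpha L}\Big\rceil,\qquad B=\lfloor m/k\rfloor.$$
Then $\log B\sim L$. Take $k$ disjoint blocks of $B$ coordinates. Let $X_0,X_1,\dots$ be independent vectors, each having a single $1$ placed independently and uniformly in every block, and zeros elsewhere. Set
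$$X=\sum_{l\ge0}q^lX_l,\qquad Y=\Phi X.$$
Then $\|X\|_p^p\le k/(1-q^p)$. Write $I(\cdot\,;\cdot)$ for mutual information.

**Lemma 6.1** *For every $l$, $I(X_l;Y)\le n\log(1/q)$.*

**Proof.** Let $G$ be an independent standard Gaussian vector in $\mathbf R^n$, and put $F(\eta)=I((X_l)_l;Y+\eta G)$. The chain rule and self-similarity give
$$F(\eta)=I(X_0;Y+\eta G)+F(\eta/q).$$
Since $Y$ is bounded, $F(\eta)\le n\log(1/\eta)+C$ for $\eta\le1$, with $C$ independent of $\eta$. Summing over $\eta=q,q^2,\dots$ shows that
$$\liminf_jI(X_0;Y+q^jG)\le n\log(1/q).$$
Lower semicontinuity of mutual information gives the claim for $l=0$. By independence,
$$I(X_l;Y)\le I(X_l;Y\mid X_0,\dots,X_{l-1})=I(X_0;Y).\qquad\text{QED}$$

Let $\hat X=\hat X(Y)$ be a reconstruction. It suffices to consider measurable ones, since the central algorithm is measurable. Projecting onto a ball that contains every value of $X$, we may assume $\|\hat X\|_2\le\sqrt k/(1-q)$. For fixed $\eta>0$, the list $\mathcal J=\{i:\hat X_i>\eta\}$ then has at most $Ck$ members, where $C=C(q,\eta)$.

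Let $J$ be the position of the $1$ of $X_l$ in a uniformly chosen block. Independence across blocks gives $I(J;Y)\le I(X_l;Y)/k\le\alpha L$. If $J$ were independent of $Y$, it would lie in $\mathcal J$ with probability at most $C/B$. The data-processing inequality for relative entropy therefore gives, uniformly in $l$,
$$P(J\in\mathcal J)\le\frac{\alpha L+\log2}{\log(B/C)}=\alpha+o(1).$$
A coordinate outside $\mathcal J$ with true value $t$ contributes at least $(t-\eta)_+^2$ to the squared error. This function is superadditive on $[0,\infty)$, so
$$\mathbb E\|X-\hat X\|_2^2\ge(1-\alpha-o(1))\,k\sum_l(q^l-\eta)_+^2.$$
Rescale to the unit ball, let $n\to\infty$, and then let $\eta\to0$:
$$\liminf N^{2/p-1}E_n^2\ge(1-\alpha)\frac{(1-q^p)^{2/p}}{1-q^2}\Big(\frac\alpha{2\log(1/q)}\Big)^{2/p-1}.$$
As $q\to1$, the right side tends to $(1-\alpha)\alpha^{2/p-1}(p/2)^{2/p}$. At $\alpha=1-p/2$ this equals $\lambda_p^2$. QED

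# 7 Nearly All Matrices Satisfy S1–S3

We prove Theorem 4, taking the conditions in turn.

## 7.1 Control of Submatrices

Obtain $\Phi$ by normalizing the columns of a standard Gaussian matrix $G$. With probability tending to $1$, all column norms of $G$ are $(1+o(1))\sqrt n$. We use the standard bound [19]
$$P\big(\|G_J\|>\sqrt n+\sqrt{|J|}+t\big)\le2e^{-t^2/2}.$$
There are at most $e^{(1/2+o(1))n}$ sets $J$ of size $\lceil N\rceil$, and $\lceil N\rceil=o(n)$. Taking $t=\frac32\sqrt n$ and a union bound proves S1.

## 7.2 Control of Deflection

Fix an integer $k\in[\epsilon N,m]$ and a vector $z$ as in S2. Each $\psi_j$ is uniform on the sphere and independent of the preceding ones. If $r_{j-1}=0$, then $d_j=0$. Otherwise let $\xi$ be the component of $\psi_j$ along $r_{j-1}$. Then
$$d_j^2=2\big(1-\sqrt{1-\xi^2}\big)\le-\log(1-\xi^2).$$
The squared length of the projection of $\psi_j$ on a fixed subspace of codimension two has distribution function $v^{(n-2)/2}$. Hence $P(1-\xi^2\le v)\le v^{(n-2)/2}$. So, given the past, $\frac{n-2}2d_j^2$ is stochastically dominated by a standard exponential variable.

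With $s=\epsilon/4$, Chernoff's bound gives, for large $n$,
$$P\big(D(z)>(1+\epsilon)k/N\big)\le s^{-k}e^{-(1-s)(1+\epsilon)(1-2/n)kL}\le e^{-(1+\epsilon/2)kL}.$$

The integer vector $\sqrt Nz/\epsilon$ has $\ell^1$ norm at most $\sqrt{kN}/\epsilon\le\epsilon^{-3/2}k$. The number of possible $z$ is therefore at most
$$\binom mkC_\epsilon^k\le\big(2eC_\epsilon Le^L/\epsilon\big)^k=e^{(1+o(1))kL}.$$
So S2 fails with probability at most $\sum_{k\ge\epsilon N}e^{-\epsilon kL/4}\le2e^{-\epsilon^2n/8}$. The cases $k>m$ follow from $k=m$.

## 7.3 Correlated Columns

Put $t=(1-\epsilon/2)/\sqrt N$. For a fixed unit vector $y_0$, the variable $\langle y_0,\phi_i\rangle$ has density $c_n(1-u^2)^{(n-3)/2}$, with $c_n\sim\sqrt{n/2\pi}$. Integrating over $[t,t+n^{-1/2}]$ gives, for large $n$,
$$P(\langle y_0,\phi_i\rangle\ge t)\ge\tfrac13\big(1-(t+n^{-1/2})^2\big)^{n/2}\ge e^{-(1-\epsilon/2)L}.$$
The expected number of such columns is at least $ne^{\epsilon L/2}$. By Chernoff's bound there are at least $2n$, except with probability $\exp(-ne^{\epsilon L/2}/8)$. A union bound extends this to every point of an $(\epsilon/6)$-net of the sphere with at most $(18/\epsilon)^n$ points.

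Given a unit vector $y$, choose $y_0$ in the net with $\|y-y_0\|_2\le\epsilon/6$. By S1, fewer than $\lceil N\rceil\le n$ columns have $|\langle y-y_0,\phi_i\rangle|>\epsilon/(2\sqrt N)$. Discarding these leaves the $n$ columns required by S3. QED

# 8 Conclusion

## 8.1 Summary

For $0<p<1$ we have found the exact asymptotic width and diameter of random information on the $\ell^p$ ball. When $m$ is a power of $n$, these are also the optimal values among incoherent tight frames. The extremal null vectors can be built greedily from the profile of Section 4.1.

Three things are not achieved here.

- We do not prove that $\kappa_p$ is optimal among *all* matrices. Outside the class (1.4) and the random ensembles of Theorem 2, we have only the lower bound $\lambda_p$ on the recovery error.
- For random $\Phi$, (3.1) determines $E(\Phi)$ only to within a factor $\sqrt2$.
- The reconstruction methods of Section 3 are not claimed to be computationally tractable.

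## 8.2 Related Methods

Several ingredients have earlier sources. The requirement that every initial segment of a path respect its own entropy budget, as in (2.2), is familiar from Derrida's generalized random energy model [3]. The test function in Lemma 2.2 is the extremizer of an inequality of Carlson type; $p=2/3$ corresponds to Carlson's original inequality [1].

The correction in Lemma 4.2 is a form of matching pursuit [17]. Greedy selection with prescribed amplitudes was used by Venkataramanan, Sarkar and Tatikonda [18] for lossy compression, with geometrically decreasing amplitudes.

The martingale tilting in Section 5 is in the spirit of Eldan's stochastic localization [8]. Gaussian behavior of nearly deterministic matrices was established for convex estimators by Dudeja, Sen and Lu [7].

Geometric superpositions of sparse vectors, as in Section 6, appear in the lower bound of Do Ba, Indyk, Price and Woodruff [4]. Lemma 6.1 is a case of the projection entropy bound for self-similar measures of Feng and Hu [9].
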